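\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{On the interplay between feature learning and loss function:\\
a sharp learning curve for regularized ReLU networks\\ on Gaussian halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With fixed features, the logistic loss beats the square loss by a margin that widens as a classification task gets easier. In trained networks the two losses perform about equally. We show, in a solvable case, that feature learning can produce this change.

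We consider two-layer ReLU networks of arbitrary width. Both layers are fitted, with weight decay $\lambda$, to $N=\alpha D$ noiseless examples of a halfspace in $D$-dimensional, well-conditioned Gaussian data. We take $D\to\infty$, with $\alpha$ large and $\lambda$ in a window that starts at a constant times $\alpha^{-2/3}$. For a class of smooth convex losses, we prove that every near-global minimizer has test error $(A\lambda^{1/2}/\alpha+Bm\lambda^2)^{1/2}$, up to an arbitrarily small relative error. Here $m$ describes the data structure, and the loss enters only through the explicit constants $A$ and $B$. The square loss thus reaches an error of order $\alpha^{-2/3}$, against the known $\alpha^{-1/2}$ of ridge regression. Throughout the window it stays within $17\%$ of the logistic loss at the same $\lambda$.
\end{abstract}

\section{Introduction}

Theory and practice disagree about the square loss in classification. Take $N=\alpha D$ isotropic Gaussian inputs in dimension $D$, labelled by a halfspace. For large $\alpha$, ridge regression has test error of order $\alpha^{-1/2}$, even with a tuned penalty, while linear logistic regression reaches $\alpha^{-1}$ \cite{aubin}. A nonlinear kernel does not rescue the square loss, because in this regime it acts as an additional ridge \cite{elkaroui}. With such a kernel, the replica method gives $\alpha^{-2/3}$ for margin maximization \cite{dos}. In both cases the ratio between the two errors diverges as the task becomes easy. Yet deep networks trained with the square loss do about as well as those trained with cross-entropy \cite{hui}.

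D'Ascoli, Gabri\'e, Sagun and Biroli \cite{dascoli} found that, for random features, favorable structure in the data widens the advantage of the logistic loss. They ended by asking why practice differs, and proposed two candidates: feature learning, and the presence of many classes. Testing the first calls for a result that
\begin{itemize}
\item[(i)] concerns a standard network with both layers fitted to the data;
\item[(ii)] holds for widths large enough to memorize the training set;
\item[(iii)] determines the test error, since upper bounds alone cannot compare two losses.
\end{itemize}
Requirement (ii) is the main obstacle. Counting parameters says nothing about wide networks. Norm-based bounds do apply, but approximating a step to accuracy $\delta$ takes norm $1/\delta$. Balancing $\delta$ against a complexity term $\delta^{-2}/\alpha$ gives $\alpha^{-1/3}$, which is worse than ridge regression.

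\paragraph{Contributions}
Theorem~\ref{thm:main} in Section~\ref{sec:model} gives the leading-order test error, with its constants, of every near-global minimizer of a two-layer ReLU network with weight decay. It holds at every width $P\ge2$, for any noiseless linear teacher and any Gaussian covariance of bounded condition number. It is a statement about the high-dimensional limit with $\alpha$ large, and the weight decay must lie in a window that starts at a constant times $\alpha^{-2/3}$.

Section~\ref{sec:effects} draws the consequences. In this setting the square loss attains the exponent $2/3$ that a nonlinear kernel attains by margin maximization. At equal weight decay, its error and that of the logistic loss differ by a factor of at most $1.17$. Feature learning therefore suffices to remove the diverging gap, with only two classes. We do not analyze smaller weight decay or the dynamics of training. The proof is in Appendix~\ref{app}.

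\section{Related Work}

Exact learning curves for classification with fixed features and a general convex loss appear in \cite{aubin,gerace,dascoli}. Cui et al.\ \cite{cui} derive different exponents for ridge regression and margin maximization under power-law spectra. None of these works fits the first layer.

For ReLU networks, weight decay is equivalent to an $\ell_1$ penalty on normalized neurons \cite{neyshabur,savarese}. Bach \cite{bach} proved upper bounds for the resulting convex problem, and Chizat and Bach \cite{chizat} related it to gradient flow at infinite width. Precise asymptotics with feature learning are known in other settings, such as one gradient step \cite{ba} and regression with quadratic activations \cite{erba}. Separations between learned and fixed features, such as \cite{barzilai}, usually rely on targets that fixed features cannot represent. Our decision boundary is linear, so the gain has a different origin.

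Several ingredients come from earlier work. Dual certificates for $\ell_1$ problems over measures are standard in super-resolution \cite{duval}. Akiyama and Suzuki \cite{akiyama} used them to recover a ReLU teacher in regression, which is the closest precedent in method that we know. Our target is discontinuous, and the norm of the solution diverges as $\lambda\to0$. Lemma~\ref{lem:coupling} is a version of the Wasserstein bound of Montanari and Zhou \cite{montanari}, and we use it in the spirit of \cite{zhou}. Lemma~\ref{lem:far} adapts the sampling argument of \cite{schapire}. A variance proportional to the width of a smoothed step is familiar from the smoothed maximum score estimator \cite{horowitz}. A boundary layer also governs online softmax learning \cite{kuhn}.

\section{A solvable model of feature learning}\label{sec:model}

\paragraph{Data model}
Inputs are $x\sim\mathcal N(0,\Sigma)$ in $\R^D$, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$. Labels are $y=\sign(\beta\cdot x)$ for a unit vector $\beta$. We scale the inputs so that $\beta^\top\Sigma\beta=1$, and define the \emph{spread} of the teacher by
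\[
m=\beta^\top\Sigma^{-1}\beta-1\ \ge 0 .
\]
It vanishes exactly when $\beta$ is an eigenvector of $\Sigma$.

\paragraph{Network}
Given $N$ independent examples, a network of width $P$ and its objective are
\begin{equation}\label{eq:obj}
f(x)=w_0+\sum_{j=1}^Pw_j(F_j\cdot x-t_j)_+,\qquad
\frac1N\sum_{i=1}^N\ell\big(y_if(x_i)\big)+\frac\lambda2\sum_{j=1}^P\big(w_j^2+|F_j|^2\big).
\end{equation}
All parameters are optimized, and the biases are not penalized. The test error is $\epsilon_g=\Pr(yf(x)\le0)$.

\paragraph{Losses}
We call $\ell$ \emph{admissible} if it is $C^2$, $\ell''$ is positive and bounded, $\inf\ell=0$, and one of the following holds.
\begin{itemize}
\item \emph{One-sided} ($k=1$): $0<-\ell'(u)\le Ce^{-cu}$ for all $u\ge0$ and some $c,C>0$.
\item \emph{Two-sided} ($k=2$): $\inf\ell''>0$ and $\ell'(1)=0$.
\end{itemize}
Put $\varrho=(-\ell')_+$, $I_1=\int_0^\infty u\varrho(u)\,du$ and $I_2=\int_0^\infty\varrho(u)^2\,du$, and let
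\begin{equation}\label{eq:AB}
A_\ell=\Big(\frac\pi2\Big)^{3/4}\frac{\sqrt k\,I_2}{\pi^2\varrho(0)^2\sqrt{I_1}},\qquad
B_\ell=\frac{k^2}{2\pi\varrho(0)^2}.
\end{equation}
The two main examples are as follows.
\begin{center}
\begin{tabular}{lccccccc}
\toprule
&$\ell(u)$&$k$&$\varrho(0)$&$I_1$&$I_2$&$A_\ell$&$B_\ell$\\
\midrule
square&$\frac12(1-u)^2$&2&$1$&$1/6$&$1/3$&$0.164\ldots$&$2/\pi$\\
logistic&$\log(1+e^{-u})$&1&$1/2$&$\pi^2/12$&$\log2-\frac12$&$0.121\ldots$&$2/\pi$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Main result}
Below, $\Sigma$ and $\beta$ may vary with $D$, provided that the hypotheses hold for each $D$.

\begin{theorem}\label{thm:main}
For every $K$, every admissible $\ell$ and every $\varepsilon>0$, the following holds for all sufficiently large $C_0$. Fix $\alpha\ge1$ and $\lambda$ with
\begin{equation}\label{eq:window}
C_0\,\alpha^{-2/3}\ \le\ \lambda\ \le\ \frac{\alpha^{-1/2}+m^2}{C_0},
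\end{equation}
and let $N,D\to\infty$ with $N/D\to\alpha$. With probability tending to one, simultaneously for all $P\ge2$, every network of width $P$ whose objective \eqref{eq:obj} is within $1/(C_0\alpha)$ of the infimum at that width satisfies
\begin{equation}\label{eq:law}
1-\varepsilon\ \le\ \frac{\epsilon_g}{\sqrt{A_\ell\,\lambda^{1/2}/\alpha+B_\ell\,m\lambda^2}}\ \le\ 1+\varepsilon .
\end{equation}
Moreover, its neurons align with the teacher. The masses $R_j=|w_j||F_j|$ have a sum of order $\lambda^{-1/2}$, and
\begin{equation}\label{eq:align}
\sum_jR_j\sin^2\angle(F_j,\beta)\le\varepsilon\lambda\sum_jR_j .
\end{equation}
\end{theorem}

The width may grow arbitrarily fast with $N$, and the optimization tolerance does not shrink with $D$.

\paragraph{Steps of the proof}
We first build a good network with one or two neurons. We then construct a dual certificate, which charges every neuron that is misaligned or has its kink near the decision boundary. These charges dominate the sampling noise, except for its linear part. Near the boundary, every near-minimizer is therefore close to one explicit linear function, whose error is \eqref{eq:law}. Finally, we show that errors away from the boundary are negligible.

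\section{Effect of data structure and loss function on the learning curve}\label{sec:effects}

\paragraph{The square loss keeps up with the logistic loss}
The two losses have the same $B_\ell$, and
\[
\sqrt{A_{\rm square}/A_{\rm logistic}}=\sqrt{\frac{\pi}{6(2\log2-1)}}=1.164\ldots
\]
Applying Theorem~\ref{thm:main} to both losses, with a small $\varepsilon$, gives the following.

\begin{corollary}
For every $K$ there is $C_0$ such that, in the setting of Theorem~\ref{thm:main} and throughout the window \eqref{eq:window},
\[
0.99\le\epsilon_g^{\rm square}/\epsilon_g^{\rm logistic}\le1.17
\]
with probability tending to one. If $\alpha\ge C_0^{12}$ and $\lambda=C_0\alpha^{-2/3}$, both errors lie between $c\alpha^{-2/3}$ and $C\alpha^{-2/3}$, where $c,C>0$ depend only on $K$.
\end{corollary}

The number $1.17$ refers to the usual normalizations in the table. Multiplying a loss by a constant rescales $\lambda$, which changes the constants but not the exponents.

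\paragraph{Effect of data structure}
Consider the strong and weak features model of \cite{dascoli}. It has two blocks of variances $\sigma_{x,1}$ and $\sigma_{x,2}$, with ratio $r_x$. Suppose that a fraction $q$ of $|\beta|^2$ lies in the first block. After rescaling the inputs, Theorem~\ref{thm:main} applies with
\[
\lambda\ \text{ replaced by }\ \frac{\lambda}{\sqrt{q\sigma_{x,1}+(1-q)\sigma_{x,2}}},\qquad
m=q(1-q)\frac{(r_x-1)^2}{r_x}.
\]
Alignment with the strong block lowers the effective weight decay. A teacher that straddles the blocks incurs the bias term $B_\ell m\lambda^2$, because weight decay pulls the neurons towards the strong block. Both effects are the same for the two losses. When the bias dominates, their errors agree to leading order.

\paragraph{What feature learning changes}
The following is an informal reading of the proof. A linear function fits $\pm1$ labels poorly, so under the square loss every example leaves a residual that acts as noise. A trained network builds a ramp of width $\delta$ along the teacher, and fits the examples outside it almost exactly. The loss is of order $\delta$ and the penalty of order $\lambda/\delta$, so $\delta\asymp\sqrt\lambda$. Only the $\delta N$ examples in the ramp pull on its direction, and they fix it to accuracy $\delta\sqrt{D/(\delta N)}=\sqrt{\delta/\alpha}$. The logistic loss discounts distant examples by itself. The square loss needs a second kink to do so, which is the meaning of $k$. This mechanism needs no low-dimensional structure in the inputs.

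An unrelated neuron can reach a correlation of about $\sqrt{\delta/\alpha}$ with the residuals. Weight decay excludes it when $\lambda$ exceeds this value, that is, when $\lambda\gtrsim\alpha^{-2/3}$. This is the origin of the lower end of the window.

\section{Conclusion}

For noiseless halfspaces in well-conditioned Gaussian data, and weight decay in the window \eqref{eq:window}, two-layer ReLU networks of every width follow one learning curve. An admissible loss affects only its constants. In this model, the answer to the question of \cite{dascoli} is that feature learning does help the square loss, by a power of the sample size, and enough to match the logistic loss up to a small factor.

Three questions remain open. We have not shown that $\alpha^{-2/3}$ is the best rate of a wide network over \emph{all} $\lambda$, so a gap could reappear below the window. We have not shown that gradient descent reaches the required tolerance. Finally, label noise leaves residuals outside the ramp and would need a different analysis.

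\appendix
\section{Analytical derivations}\label{app}

\subsection{Outline}

Section~\ref{a:coupling} compares empirical and population averages. Section~\ref{a:upper} bounds the optimal objective from above. Sections~\ref{a:cert} and~\ref{a:sampling} bound the objective of a near-minimizer from below. Section~\ref{a:locate} compares the two bounds, and Section~\ref{a:test} computes the test error.

\paragraph{Conventions}
The constants $c,C$, and those implicit in $\asymp$, depend only on $K$ and $\ell$. We choose three parameters in order:
\begin{enumerate}
\item a small $\iota>0$, depending on $K,\ell,\varepsilon$;
\item a cutoff $U\ge\frac12$ with $0<\varrho(U)\le\iota^3$, so that $U<1$ when $k=2$;
\item the constant $C_0$.
\end{enumerate}
The constants $c_U,C_U$ may also depend on $U$. The symbol $\eta$ denotes any quantity that can be made arbitrarily small by increasing $C_0$, with $\iota$ and $U$ fixed. The symbol $o(1)$ refers to $D\to\infty$ at fixed $\alpha$ and $\lambda$. All statements hold on an event of probability $1-o(1)$ that does not depend on the network. We write $\En$ for the training average, and $\E$ and $\Pr$ for a fresh input with the training set held fixed. The standard normal density is $\varphi$, and $\varphi_0=\varphi(0)$.

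\paragraph{Setup and notations}
Let $h=\beta\cdot x$, $\langle v,v'\rangle_\Sigma=v^\top\Sigma v'$ and $V=\{v:\langle v,\beta\rangle_\Sigma=0\}$. Write $x=h\Sigma\beta+z$. Then $z$ is independent of $h$, and $v\cdot x=v\cdot z$ for $v\in V$. Decompose a vector as $F=p\beta+F'$ with $F'\in V$, and put $\theta=\|F'\|_\Sigma$. If $|F|=1$, then $\theta,|p|\le\sqrt K$ and
\begin{equation}\label{eq:geom}
|F\cdot\beta-p|\le\sqrt K\theta,\qquad |p|\ge1-\sqrt K\theta,\qquad
1-|F\cdot\beta|\asymp\sin^2\angle(F,\beta)\asymp\theta^2 .
\end{equation}
The vector $b=\Sigma^{-1}\beta-\beta$ lies in $V$. It satisfies $\|b\|_\Sigma^2=m$, and $\langle b,v\rangle_\Sigma=\beta\cdot v$ for $v\in V$.

Define $\delta$ by $\E[|h|\varrho(|h|/\delta)]=k\lambda$, and set
\[
u=|h|/\delta,\qquad r_0=y\varrho(u),\qquad \zeta=(\alpha\delta^3)^{-1/2},\qquad G=\frac1\alpha+m\delta^3 .
\]
By \eqref{eq:window},
\begin{equation}\label{eq:scales}
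\delta^2=(1\pm\eta)\frac{k\lambda}{2\varphi_0I_1},\qquad
\delta,\ \zeta,\ \frac1\alpha,\ \frac{\delta^4}{G}\le\eta,\qquad G\le C\delta^3 .
\end{equation}
For the bound on $\delta^4/G$, note that either $\lambda\le2\alpha^{-1/2}/C_0$ or $\lambda\le2m^2/C_0$.

Introduce the weights $\kappa=\ell''(u)\one\{u\le U\}$ and $\kappa_0=\ell''(u)\one\{u\le\frac12\}$. Then
\begin{equation}\label{eq:moments}
\bar\kappa:=\E\kappa=(1\pm\eta)\,2\varphi_0\delta\,(\varrho(0)-\varrho(U)),\qquad
\E r_0^2=(1\pm\eta)\,2\varphi_0\delta I_2 .
\end{equation}
Write $\langle f,f'\rangle_\kappa=\E[\kappa ff']$ and $\langle f,f'\rangle_{\kappa,N}=\En[\kappa ff']$, and likewise for $\kappa_0$. An affine function $A=a+a'h/\delta+g\cdot x$, with $g\in V$, satisfies
\begin{equation}\label{eq:affine}
\|A\|_\kappa^2\asymp\|A\|_{\kappa_0}^2\asymp\delta\,(a^2+a'^2+\|g\|_\Sigma^2).
\end{equation}

By homogeneity we normalize $|F_j|=1$, absorbing constant neurons into $w_0$. Put
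\[
R=\sum_j|w_j|,\qquad J(f)=\En\,\ell(yf)+\lambda R .
\]
Then $J(f)$ is at most the original objective \eqref{eq:obj}, with equality if the two layers were balanced.

\subsection{Projections of the training set}\label{a:coupling}

Let $\xi(x)=(h,\,b\cdot x/\sqrt m)$. If $m=0$, replace $b/\sqrt m$ by any vector of $V$ of unit $\Sigma$-norm.

\begin{lemma}\label{lem:coupling}
With probability $1-o(1)$, for every unit $F$ there is a coupling of a uniform training input $\hat x$ and a fresh input $x$ such that, uniformly in $F$,
\[
\E|\xi(\hat x)-\xi(x)|^2=o(1),\qquad
\Delta:=F\cdot\hat x-F\cdot x\ \text{ satisfies }\ \E\Delta^2\le\theta^2/\alpha+o(1).
\]
\end{lemma}

\begin{proof}
Let $Z\in\R^{N\times(D-2)}$, $g\in\R^N$ and $g'\in\R^{D-2}$ have independent standard normal entries. Gordon's min-max inequality \cite{gordon,miolane} states that, for $(n,v)$ and $a$ ranging over compact sets and $\Xi$ continuous,
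\[
\Pr\Big(\min_{n,v}\max_a\ a\cdot Zn+\Xi(n,v,a)\le\tau\Big)
\le2\Pr\Big(\min_{n,v}\max_a\ |n|\,a\cdot g+|a|\,g'\cdot n+\Xi(n,v,a)\le\tau\Big).
\]
Take $|n|=1$, $|a|\le1$, $|v|\le\rho$ and $\Xi=-a\cdot v-\Psi(v)$, where $\Psi$ is $1$-Lipschitz. The first min-max is at most $-\max_n\Psi(Zn)$ when $\rho\ge\|Z\|$. The second is at least $-\Psi(g)-|g'|$. Letting $\rho\to\infty$ gives
\begin{equation}\label{eq:gordon}
\Pr\Big(\max_{|n|=1}\Psi(Zn)\ge\tau\Big)\le2\Pr\big(\Psi(g)+|g'|\ge\tau\big).
\end{equation}

Condition on the $\xi(x_i)$, and let $Z$ hold the remaining whitened coordinates of the inputs. Let $\mathcal T$ be the set of $g$ for which the empirical law of $(\xi(x_i),g_i)$ is within $d_N$ of $\mathcal N(0,I_3)$ in quadratic Wasserstein distance. If $d_N\to0$ slowly, a standard normal $g$ lies in $\mathcal T$ with probability $1-o(1)$. Apply \eqref{eq:gordon} with $\Psi$ the distance to $\mathcal T$. Every $Zn$ is then within $(1+o(1))\sqrt D$ of a point of $\mathcal T$.

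Finally, $F\cdot x_i$ is a linear function of $\xi(x_i)$ with bounded coefficients, plus $\theta'(Zn)_i$ for some unit $n$ and some $0\le\theta'\le\theta$. The Wasserstein coupling of the nearby point of $\mathcal T$ has the stated properties.
\end{proof}

We use two consequences. First, let $r(\xi)$ have linear growth and be continuous except at finitely many values of $h$. Let $\chi$ be $1$-Lipschitz with $\chi(0)=0$. By Cauchy--Schwarz, uniformly in $F$ and $\chi$,
\begin{equation}\label{eq:C1}
\En[r\,\chi(F\cdot x)]=\E[r\,\chi(F\cdot x+\Delta)]+o(1).
\end{equation}
Second, let $\Phi(h,s)$ be $C$-Lipschitz in $s$, bounded at $s=0$, and continuous except at finitely many fixed values of $h$. By the triangle inequality,
\begin{equation}\label{eq:C2}
\big|(\En\,\Phi(h,F\cdot x)^2)^{1/2}-(\E\,\Phi(h,F\cdot x)^2)^{1/2}\big|\le C\theta/\sqrt\alpha+o(1).
\end{equation}
This is uniform over families that obey common bounds and are locally equicontinuous away from those values of $h$, as all families below do.

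In particular, \eqref{eq:affine}, homogeneity, polarization and $(\alpha\delta)^{-1/2}\le\eta$ give, for all affine $A,A'$,
\begin{equation}\label{eq:iso}
|\langle A,A'\rangle_{\kappa,N}-\langle A,A'\rangle_\kappa|\le\eta\|A\|_\kappa\|A'\|_\kappa ,
\end{equation}
and the same holds for $\kappa_0$.

\subsection{A network with at most two neurons}\label{a:upper}

Let $\clip$ denote truncation to $[-1,1]$. For $k=1$ put $f^*=h/\delta$ and $\tilde\ell=\ell$. For $k=2$ put $f^*=\clip(h/\delta)$ and $\tilde\ell(s)=\ell(\min(s,1))$. In both cases $\varrho=-\tilde\ell'$ and $r_0=-y\ell'(yf^*)$. Let
\[
J^*=\En\,\ell(yf^*)+k\lambda/\delta\le C\delta .
\]
Define a noise term $v_n\in V$, a bias term $v_b\in V$ and their sum by
\[
\bar\kappa\langle v_n,v\rangle_\Sigma=\En[r_0\,v\cdot x]\quad(v\in V),\qquad
v_b=-\frac{k\lambda}{\bar\kappa}\,b,\qquad v_*=v_n+v_b .
\]
Given the $h_i$, the vector $v_n$ is an isotropic Gaussian in $(V,\langle\cdot,\cdot\rangle_\Sigma)$, with variance $\En r_0^2/(N\bar\kappa^2)$ in each direction. Hence
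\begin{equation}\label{eq:sigma}
\sigma^2:=\|v_*\|_\Sigma^2=\frac{\E r_0^2/\alpha+k^2\lambda^2m}{\bar\kappa^2}+o(1),\qquad
\Gamma:=\bar\kappa\sigma^2\asymp G,\qquad \|v_n\cdot x\|_\kappa\le\frac C{\sqrt\alpha}.
\end{equation}
In particular $\sigma\asymp\sqrt{G/\delta}\le C\delta$.

\begin{lemma}\label{lem:upper}
Every network $f$ as in Theorem~\ref{thm:main} satisfies
\[
J(f)\le J^*-\Gamma/2+(C\iota^3+\eta)G,\qquad R\le C/\delta,\qquad |f(0)|\le C/\delta .
\]
\end{lemma}

\begin{proof}
Let $g=\beta/\delta+v_*$. For $k=1$, one neuron that is active on all training inputs reproduces $g\cdot x$ on them. For $k=2$, use $\clip(g\cdot x)=(g\cdot x+1)_+-(g\cdot x-1)_+-1$. With balanced layers, the objective is at most $\En\tilde\ell(u+y\,v_*\cdot x)+k\lambda|g|$. Moreover $|g|\le1/\delta+\beta\cdot v_*+\delta|v_*|^2/2$.

Let $\Phi(h,s)^2=\tilde\ell(u+ys)-\tilde\ell(u)+r_0s$, with $\Phi\ge0$. Since $\En[r_0\,v_*\cdot x]-k\lambda\beta\cdot v_*=\Gamma$, the objective is at most
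\[
J^*-\Gamma+\En\,\Phi(h,v_*\cdot x)^2+\eta G .
\]
For fixed $s$ we have
\[
\E\tilde\ell''(u+ys)\le\varphi_0\delta\,(\varrho(s)+\varrho(-s))\le2\varphi_0\delta\,(\varrho(0)+C|s|).
\]
As $v_*\cdot x$ is independent of $h$, Taylor's formula gives $\E\Phi^2\le(1+C\sigma)\varphi_0\delta\varrho(0)\sigma^2$. The function $\Phi^2$ is nonnegative and has a Lipschitz derivative in $s$, so $\Phi$ is $C$-Lipschitz in $s$. By \eqref{eq:C2} and \eqref{eq:moments},
\[
\En\Phi^2\le(1+\eta)\varphi_0\delta\varrho(0)\sigma^2\le(1+C\iota^3+\eta)\Gamma/2 .
\]
The optimization tolerance is at most $\eta G$, so the first claim follows.

It gives $J(f)\le C\delta$, and hence $R\le C/\delta$. By \eqref{eq:C2}, $\En(f-f(0))^2\le CR^2$. If $|f(0)|$ exceeded a large multiple of $1/\delta$, then $f$ would have one sign on nine tenths of the training set. At least a quarter of the examples would be misclassified, contradicting $J(f)\le C\delta$.
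\end{proof}

From now on $f$ is such a network. The last two bounds make all $o(1)$ terms uniform in $f$. Since $G\ge1/\alpha$, these terms can be absorbed into $\eta G$.

\subsection{The dual certificate}\label{a:cert}

We use three symmetric probability laws for $x$. Under each of them $z$ keeps its law and is independent of $h$.
\begin{itemize}
\item Under $\mu$, the density of $h$ is $(k\lambda)^{-1}\int_{|h|}^\infty\varrho(s/\delta)\varphi(s)\,ds$. It integrates to one by the definition of $\delta$.
\item The law $\mu_\kappa$ has density $\kappa/\bar\kappa$ relative to the law of the data.
\item The law $\nu$ has a fixed smooth even density $n(h)$ relative to the law of the data, supported on $1\le|h|\le2$.
\end{itemize}
We have $\E_\mu|h|\le C\delta$ and $\mu(h\ge U\delta)\ge c_U$. Since $\varrho$ is Lipschitz,
\begin{equation}\label{eq:dens}
\text{the $\mu$-density of $h$ is at least }c\,\varrho(u)^2/\delta\ \text{ on }|h|\le2 .
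\end{equation}

For a neuron $\psi=(F\cdot x-t)_+$ with $|F|=1$, let $H=\{F\cdot x>t\}$. Define its \emph{defect}, and the total defect of the network, by
\[
s=\theta^2+\min\{\mu(H),1-\mu(H)\},\qquad S=\sum_j|w_j|s_j .
\]
Call the neuron \emph{outward} if $t\ge0$. In that case $\mu(H),\nu(H)\le\frac12$ by symmetry. Replacing $(F,t)$ by $(-F,-t)$ preserves $s$ and changes $\psi$ by an affine function.

\begin{lemma}\label{lem:out}
For an outward neuron, $\mu_\kappa(H)\le C_U\mu(H)$. On $\{u\le U\}$ it satisfies $\psi\le\bar\psi(z)$ for a function with $(\E\bar\psi^2)^{1/2}\le C_Us$. On $\{u\le\frac12\}$ the same holds with $C$ in place of $C_U$.
\end{lemma}

\begin{proof}
Put $t'=t-|p|U\delta$, $\bar\psi=(F'\cdot x-t')_+$ and $\omega=\Pr(F'\cdot x>t')$. Then $\mu_\kappa(H)\le\omega$ and $\mu(H)\ge c_U\omega$. If $t'\ge0$, the overshoot of a Gaussian above $t'$ is dominated by a half-normal variable. So $(\E\bar\psi^2)^{1/2}\le\theta\sqrt\omega\le C_Us$. If $t'<0$, then $s\ge c_U/2$ and $\E\bar\psi^2\le C_U$. The same argument with $\frac12$ in place of $U$ gives the last claim.
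\end{proof}

Let $q=n(h)\,\beta^\top\Sigma^{-1}x-n'(h)$, and define
\[
r_1=\kappa\,v_b\cdot x+2(k-1)\lambda q,\qquad r=r_0-r_1 .
\]
These are functions of $\xi$, and $\E r_1^2\le C(m\delta^3+\lambda^2)\le CG$.

\begin{lemma}\label{lem:cert}
We have $\E r=0$ and $\E[rf^*]=k\lambda/\delta$. Every neuron satisfies $|\E[r\psi]|\le\lambda(1-cs)$.
\end{lemma}

\begin{proof}
For Lipschitz $g$, integration by parts gives
\[
\E[r_0g]=k\lambda\,\E_\mu[\Sigma\beta\cdot\nabla g],\quad
\E[\kappa\,(v_b\cdot x)g]=-k\lambda\,\E_{\mu_\kappa}[(\beta-\Sigma\beta)\cdot\nabla g],\quad
\E[qg]=\E_\nu[\beta\cdot\nabla g].
\]
Taking $g=1$ and $g=f^*$ proves the first two claims. Taking $g=\psi$ gives
\begin{equation}\label{eq:cert}
\frac{\E[r\psi]}\lambda=(F\cdot\beta)\big[k\mu(H)-2(k-1)\nu(H)\big]+k(F\cdot\beta-p)\big[\mu_\kappa(H)-\mu(H)\big].
\end{equation}

Consider the second term. The conditional probability of $H$ given $h$ is $C/\theta$-Lipschitz in $h$, so by \eqref{eq:geom} the term is at most $C_U\delta$ in absolute value. By Lemma~\ref{lem:out}, applied to $H$ or its complement, it is also at most $C_U\theta s$. Use the first bound when $\theta\ge\delta^{1/3}$ and the second otherwise. In both cases the term is at most $C_U\delta^{1/3}s\le\eta s$.

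For $k=1$, the first term has absolute value $|F\cdot\beta|\,\mu(H)\le1-cs$, by \eqref{eq:geom}.

For $k=2$, its absolute value is $2|F\cdot\beta|\,|\mu(H)-\nu(H)|$. This is unchanged by taking complements, so assume $t\ge0$. It is at most $|F\cdot\beta|\le1-c\theta^2$, which suffices when $\theta$ exceeds a small constant. For smaller $\theta$ we have $|p|\ge\frac12$, and it remains to show that $2|\mu(H)-\nu(H)|\le1-\mu(H)$. On one side, $2(\nu(H)-\mu(H))\le1-2\mu(H)$. On the other, $2(\mu(H)-\nu(H))\le\frac12$. Indeed, $t\le\frac12$ implies $\nu(H)\ge\frac14$, while $t>\frac12$ implies $\mu(H)\le C(\delta+\theta)\le\frac14$.
\end{proof}

\subsection{The sampling error}\label{a:sampling}

Turning every neuron outward gives $f=L+Q$. Here $L$ is affine, and $Q=\sum_jw_j\psi_j$ contains only outward neurons. We have $L(0)=f(0)$ and $|\nabla L|\le R$. Put
\[
e=f-f^*,\qquad A=L-h/\delta,\qquad d=\ell(yf)-\ell(yf^*)+r_0e\ge0,\qquad\cD=\En d .
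\]
On the support of $\kappa$ we have $e=A+Q$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Theta}
\Theta:=\sum_j|w_j|\theta_j\le\sqrt{RS}\le C\sqrt{S/\delta},\qquad\text{so}\qquad
\Theta/\sqrt\alpha\le C\zeta\sqrt{\lambda S}.
\end{equation}
Lemma~\ref{lem:out} and \eqref{eq:C2}, applied to each neuron, give
\begin{equation}\label{eq:Q}
\|Q\|_{\kappa,N}\le C_U\sqrt\delta\,S+\eta\sqrt{\lambda S}+o(1),\qquad
\|Q\|_{\kappa_0,N}\le C\sqrt\delta\,S+\eta\sqrt{\lambda S}+o(1).
\end{equation}

\begin{lemma}\label{lem:lower}
We have
\[
J(f)-J^*\ge\cD-\En[r_1e]-\langle v_n\cdot x,A\rangle_\kappa+c\lambda S-\eta G .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:cert} gives $\lambda R-k\lambda/\delta\ge\E[re]+c\lambda S$. Therefore
\[
J(f)-J^*\ge\cD-\En[r_1e]-(\En-\E)[r_0e]+(\En-\E)[r_1e]+c\lambda S .
\]
Apply \eqref{eq:C1} to each original neuron minus its value at $0$, and the law of large numbers to $f(0)-f^*$. This gives
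\[
|(\En-\E)[r_1e]|\le C\sqrt G\,\Theta/\sqrt\alpha+o(1)\le\eta(G+\lambda S).
\]
By the definition of $v_n$, we also have $(\En-\E)[r_0(L-f^*)]=\langle v_n\cdot x,A\rangle_\kappa+o(1)$. It therefore suffices to show that every outward neuron satisfies
\begin{equation}\label{eq:noise}
|(\En-\E)[r_0\psi]|\le C\zeta\lambda s+Ce^{-c/\delta}+o(1),
\end{equation}
because $Re^{-c/\delta}\le C\delta^4\le\eta G$.

Use \eqref{eq:C1}, and distinguish whether $|\Delta|\le\zeta\delta\varrho(u)$. The left side of \eqref{eq:noise} is at most
\[
\zeta\delta\,\E\big[\varrho(u)^2\one\{F\cdot x+\zeta\delta\varrho(u)>t\}\big]+\frac{\theta^2}{\alpha\zeta\delta}+o(1).
\]
The second term equals $\zeta\delta^2\theta^2$. The expectation is at most $C\delta$, which suffices when $\theta$ exceeds a small constant.

Otherwise we may assume $p\ge\frac12$, by symmetry. The region $|h|>1$ contributes at most $Ce^{-c/\delta}$. Fix $z$ and let $\tau=(t-F'\cdot x)/p$. On the event in the expectation,
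\[
\tilde h:=h+2\zeta\delta\varrho(|h|/\delta)>\tau .
\]
For small $\zeta$, the map $h\mapsto\tilde h$ has derivative at least $\frac12$, and $\varrho(|\tilde h|/\delta)\ge\frac12\varrho(|h|/\delta)$. By a change of variables and \eqref{eq:dens}, the region $|h|\le1$ contributes at most $C\delta\,\mu(h>\tau)$. Averaging over $z$ gives $C\delta\mu(H)\le C\delta s$. This proves \eqref{eq:noise}.
\end{proof}

\subsection{Locating the minimizers}\label{a:locate}

\begin{proposition}\label{prop:locate}
Let $B=A-v_*\cdot x$. Then
\[
\|B\|_{\kappa_0}\le2\iota\sqrt G,\qquad\lambda S\le C\iota^2G,\qquad\cD\le C_UG .
\]
\end{proposition}

\begin{proof}
Choose an affine $\hat B$ with $\|\hat B\|_{\kappa_0}=1$ and $\langle\hat B,B\rangle_{\kappa_0}=\|B\|_{\kappa_0}$. We bound $\cD$ from below by testing against
\[
T=v_*\cdot x+\iota\sqrt G\,\hat B\,\one\{u\le\tfrac12\},\qquad \tilde T=\sqrt\delta\,\clip(T/\sqrt\delta).
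\]
On each of $\{u\le\frac12\}$ and $\{u>\frac12\}$, the function $T$ is affine, with coefficients in \eqref{eq:affine} at most $C\sqrt{G/\delta}$. Since $|T-\tilde T|\le T^2/\sqrt\delta$, applying \eqref{eq:C2} on each region gives
\begin{equation}\label{eq:trunc}
\|T-\tilde T\|_{\kappa,N}\le CG/\delta+C\sqrt{G/(\alpha\delta)}+o(1)\le\eta\sqrt G .
\end{equation}

At a point with $u\le U$, the quantity $d$ is a convex function of $e$. It vanishes to first order at $0$, and its second derivative is at least $(1-\eta)\kappa$ on $|e|\le2\sqrt\delta$. The minimum of $d-\kappa\tilde Te$ is attained in that interval, so
\[
d\ge\kappa\tilde Te-\tfrac12(1+\eta)\kappa T^2 .
\]
Also $q=0$ at such a point. At a point with $u>U$ we have $d-r_1e\ge-C\lambda^2q^2$. For $k=1$ this holds because $r_1=0$, and for $k=2$ because $d\ge ce^2$. Averaging over the training set,
\begin{equation}\label{eq:test}
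\cD-\En[r_1e]\ge\langle\tilde T-v_b\cdot x,\ A+Q\rangle_{\kappa,N}-\tfrac12(1+\eta)\|T\|_{\kappa,N}^2-\eta G .
\end{equation}

Write $\tilde T-v_b\cdot x=v_n\cdot x+\iota\sqrt G\hat B\one\{u\le\frac12\}-(T-\tilde T)$. Note that $\sqrt{\delta/\alpha}\le C\zeta\lambda$ and $\sqrt{\delta G}\le C\lambda$. By \eqref{eq:sigma}, \eqref{eq:Q} and \eqref{eq:trunc}, the inner product with $Q$ has absolute value at most
\[
(C\iota+\eta)\lambda S+\eta G .
\]
The constant multiplying $\iota$ does not depend on $U$, because that term involves only $\kappa_0$. By \eqref{eq:iso} and \eqref{eq:trunc}, the inner product with $A$ is at least
\[
\langle v_n\cdot x,A\rangle_\kappa+\iota\sqrt G\big(\|B\|_{\kappa_0}+\langle\hat B,v_*\cdot x\rangle_{\kappa_0}\big)-\eta\sqrt G\big(\|B\|_{\kappa_0}+\sqrt G\big).
\]
Again by \eqref{eq:iso},
\[
\|T\|_{\kappa,N}^2\le\Gamma+2\iota\sqrt G\,\langle\hat B,v_*\cdot x\rangle_{\kappa_0}+\iota^2G+\eta G .
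\]
Insert these bounds in \eqref{eq:test} and then in Lemma~\ref{lem:lower}. The remaining inner products cancel, leaving
\[
J(f)-J^*\ge-\frac\Gamma2+(\iota-\eta)\sqrt G\,\|B\|_{\kappa_0}+(c-C\iota-\eta)\lambda S-\Big(\frac{\iota^2}2+\eta\Big)G .
\]
Compare this with Lemma~\ref{lem:upper}. For small $\iota$ and large $C_0$,
\[
\frac\iota2\sqrt G\,\|B\|_{\kappa_0}+\frac c2\lambda S\le\iota^2G ,
\]
which proves the first two claims.

These claims and \eqref{eq:Q} give $\|A\|_\kappa+\|e\|_{\kappa,N}\le C_U\sqrt G$. Hence $|\En[r_1e]|\le C_UG+C\lambda\sqrt\cD$, where the last term arises only for $k=2$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} now give $\cD\le C_UG+C\lambda\sqrt\cD$. Since $\lambda^2\le G$, the third claim follows.
\end{proof}

\subsection{Test error}\label{a:test}

\begin{lemma}\label{lem:far}
We have $\Pr(u>\frac12,\ yf\le0)\le C\cD+C(\log\alpha)^3/\alpha\le\eta\,\delta\sigma$.
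\end{lemma}

\begin{proof}
By \eqref{eq:Theta} and Proposition~\ref{prop:locate}, $\Theta\le C\iota\le1$. Use the original orientations, and let $\bar f(h)=w_0+\sum_jw_j(p_jh-t_j)_+$. Then
\[
f=\bar f(h)+\sum_{j:\,\theta_j>0}|w_j|\theta_j\,\chi_j,\qquad
\chi_j=\frac{\sign w_j}{\theta_j}\big[(F_j\cdot x-t_j)_+-(p_jh-t_j)_+\big].
\]
We have $|\chi_j|\le|F_j'\cdot x|/\theta_j$. Let $\Lambda=2\sqrt{\log\alpha}$. By \eqref{eq:C2}, the overshoot $(|\chi_j|-\Lambda)_+$ has mean square at most $C/\alpha$ under both $\E$ and $\En$.

Draw $M=\lceil C\log^2\alpha\rceil$ independent functions, each equal to $\chi_j$ with probability $|w_j|\theta_j$ and to zero with the remaining probability. Let $\hat\chi$ be their average. Apply Hoeffding's inequality to the parts truncated at $\Lambda$, and Chebyshev's inequality to the overshoots. Some draw then satisfies $|f-\bar f-\hat\chi|\le\frac1{16}$ outside a set of population and empirical measure at most $C/\alpha$.

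The function $\bar f$ is $C/\delta$-Lipschitz, and $|\bar f(0)|\le C/\delta$. On $|h|\le\Lambda$ it is therefore within $\frac1{16}$ of a member $f_0$ of a finite family that does not depend on $D$. So $\tilde f=f_0+\hat\chi$ is within $\frac18$ of $f$, outside a set of population and empirical measure at most $C/\alpha$.

Consider the class of all sets $\{u>\frac12,\ y\tilde f\le\frac18\}$ of this form. The function $\hat\chi$ has at most $2M$ neurons. On $2N$ points, each neuron has at most $(2eN/(D+1))^{D+1}$ activation patterns. Given these patterns, $\hat\chi$ is linear in $2M(D+1)$ parameters. The growth function $\Pi$ of the class thus satisfies $\log\Pi(2N)\le CMD\log\alpha$.

By Vapnik's relative deviation inequality \cite{anthony}, with probability at least $1-4\Pi(2N)e^{-N\tau/4}$, every set of the class has population measure at most twice its empirical measure plus $\tau$. Taking $\tau=C(\log\alpha)^3/\alpha$ gives
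\[
\Pr(u>\tfrac12,\ yf\le0)\le2\,\En\one\{u>\tfrac12,\ yf\le\tfrac14\}+C(\log\alpha)^3/\alpha .
\]
On the event on the right, $yf^*\ge\frac12$ and so $d\ge c$. This proves the first inequality. The second follows from $\cD\le C_UG$, $G\le C\delta^3$ and $\delta\sigma\asymp\sqrt{\delta G}\ge\alpha^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L_*=h/\delta+v_*\cdot x$. The classifier $\sign L_*$ has error $\pi^{-1}\arctan(\delta\sigma)$. Its errors on $\{u>\frac12\}$ have probability at most $\Pr(|v_*\cdot x|>\frac12)\le48\sigma^4\le\eta\delta\sigma$.

On $\{u\le\frac12\}$ we have $f-L_*=B+Q$. By \eqref{eq:affine}, Lemma~\ref{lem:out} and Proposition~\ref{prop:locate}, on this set $|f-L_*|\le W(z)$ for a function $W$ with
\[
\E W\le C\iota\sqrt{G/\delta}+CS\le C\iota\sigma .
\]
Since $h$ is independent of $z$ and has density at most $\frac12$,
\[
\Pr(|L_*|\le W)\le\delta\,\E W\le C\iota\,\delta\sigma .
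\]
Outside this event, $f$ and $L_*$ have the same sign on $\{u\le\frac12\}$. Together with Lemma~\ref{lem:far}, this gives
\[
\epsilon_g=\big(1\pm(C\iota+\eta)\big)\frac{\delta\sigma}{\pi}.
\]
By \eqref{eq:moments} and \eqref{eq:sigma},
\[
\frac{\delta^2\sigma^2}{\pi^2}=\frac{1\pm(C\iota^3+\eta)}{\pi^2}
\left(\frac{\delta I_2}{2\varphi_0\varrho(0)^2\alpha}+\frac{k^2\lambda^2m}{4\varphi_0^2\varrho(0)^2}\right).
\]
Substituting $\delta$ from \eqref{eq:scales} and $2\varphi_0=\sqrt{2/\pi}$ yields the constants \eqref{eq:AB}. This proves \eqref{eq:law} for small $\iota$ and large $C_0$.

Finally, Proposition~\ref{prop:locate} gives $R\ge|\nabla L|\ge c/\delta$, so $R\asymp\lambda^{-1/2}$. By \eqref{eq:geom}, the left side of \eqref{eq:align} is at most $CS\le C\iota^2G/\lambda\le C\iota^2\lambda R$. This proves \eqref{eq:align}.
\end{proof}

\end{document}
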